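\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{Newton-type methods for generalized equations with monotone operator: a dichotomy without nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the generalized equation $F(x)+T(x)\ni 0$ in $\R^n$, where $F$ is analytic and strictly monotone and $T$ is an arbitrary maximal monotone operator. No invertibility of the derivative is assumed. We determine how many linearized subproblems are needed to locate the solution within $\varepsilon$, uniformly in $T$. Near each point, a nonaffine $F$ allows only two answers, $\Theta(\log\log(1/\varepsilon))$ and $\Theta(\log(1/\varepsilon))$. The first occurs exactly when $\langle F(x)-F(y),x-y\rangle^{1/2}$ is comparable to a metric, and it is attained by a safeguarded Newton iteration. Gradients of convex functions and convex-concave saddle operators always belong to the first class, however degenerate they are. On the other hand, there is a cubic map of the plane for which no method based on linearization can guarantee more than linear convergence.
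\end{abstract}

\section{Introduction}\label{sec:int}
This paper deals with the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni 0,
\end{equation}
where $\Omega\subset\R^n$ is open and convex, $F:\Omega\to\R^n$ is real analytic and $T:\R^n\rightrightarrows\R^n$ is maximal monotone. Normal cones $T$ give variational inequalities and complementarity problems. The choice $F=\nabla f$, $T=\partial\psi$ gives the minimization of $f+\psi$. The Newton method of Josephy \cite{Josephy} linearizes $F$ and keeps $T$:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni 0,\qquad k=0,1,\ldots.
\end{equation}

Uko \cite{Uko}, Wang \cite{Wang} and Silva \cite{Silva} studied \eqref{eq:newton} when the derivative is positive definite. In \cite{Silva}, a majorant condition yields a convergence radius and a quadratic rate, with analytic $F$ as a special case. These estimates do not depend on $T$. Thus $O(\log\log(1/\varepsilon))$ subproblems give accuracy $\varepsilon$, however irregular $T$ may be. We ask for which $F$ this conclusion remains attainable when positive definiteness is dropped, by \eqref{eq:newton} or by any other method that solves subproblems of the same kind. We keep only strict monotonicity of $F$, which is the condition for \eqref{eq:ge} to have at most one solution for every $T$.

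At a singular solution, \eqref{eq:newton} itself is usually linearly convergent at best; see \cite{Griewank}. Regularized versions converge superlinearly under a H\"olderian error bound with exponent greater than $1/2$. This was shown by Mordukhovich, Yuan, Zeng and Zhang \cite{MYZZ} for minimization, and by Lee and Wright \cite{LeeWright} for \eqref{eq:ge}. These results do not answer our question: wherever the symmetric part of $F'$ is singular, an affine $T$ that cancels the skew part rules out such an error bound. Doikov and Nesterov \cite{DoikovNesterov} treat uniformly convex functions of higher degree, but their subproblems contain Taylor polynomials of higher order. For polynomial equations without $T$, Renegar \cite{Renegar} obtained a $\log\log(1/\varepsilon)$ dependence regardless of multiplicities. The dimension-free bounds for monotone inclusions, such as \cite{JiangYoon}, count evaluations of $F$ and are polynomial in $1/\varepsilon$.

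We give a necessary and sufficient condition. If $\langle F(x)-F(y),x-y\rangle^{1/2}$ is comparable to a metric, a modification of \eqref{eq:newton} converges doubly exponentially, with constants independent of $T$. The modification moves the base point to a place where $F$ is nearly self-similar and uses an averaged derivative. If the condition fails, the best possible uniform rate is linear. No intermediate rate occurs.

Several ideas in the proof come from elsewhere. Exploiting the homogeneity of $F$ at a multiple zero goes back to Schr\"oder \cite{Schroder}. Our rescaling is modelled on the normalization of sections of convex functions \cite{BNW,Caffarelli}. The induction in Proposition~\ref{pr:metric} is inspired by the extrapolation of Carleson measures \cite{LewisMurray}. The lower bounds use a resisting oracle \cite{NY} in Minty's coordinates \cite{Minty}. The exact triangle inequality for square roots of symmetrized Bregman divergences was studied in \cite{ABB}; our condition allows a constant factor.

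Section~\ref{sec:pre} fixes notation and recalls the tools we need. The main theorem is stated in Section~\ref{sec:main}. Its ingredients are developed in Sections~\ref{sec:basic}--\ref{sec:lower} and combined in Section~\ref{sec:proof}. Section~\ref{sec:special} applies it to gradients, to saddle operators and to some explicit maps.

\section{Preliminaries}\label{sec:pre}
We write $B[x,r]$ for a closed Euclidean ball and $\B:=B[0,1]\subset\R^n$. For a matrix $A$, its transpose is $A^*$ and $\widehat A:=(A+A^*)/2$; also $A^{-*}:=(A^*)^{-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $T$. For a map $G$ put
$$
\Phi_G(x,y):=\langle G(x)-G(y),x-y\rangle .
$$
Then $G$ is \emph{monotone} if $\Phi_G\ge0$, and \emph{strictly monotone} if $\Phi_G(x,y)>0$ for $x\ne y$. For monotone $G$ put $\rho_G:=\sqrt{\Phi_G}$. The subscript is omitted when $G=F$.

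\begin{definition}\label{def:metric}
A strictly monotone map $G$ is \emph{metric} on a set $X$ if there is a constant $C$ such that
\begin{equation}\label{eq:polygon}
\rho_G(x_0,x_N)\le C\sum_{i=1}^N\rho_G(x_{i-1},x_i)\qquad\text{for all }N\ge1\text{ and }x_0,\ldots,x_N\in X .
\end{equation}
\end{definition}
By taking the infimum over chains, one sees that \eqref{eq:polygon} holds exactly when $\rho_G$ lies between two positive multiples of a metric on $X$.

\begin{definition}\label{def:method}
A \emph{linearization method} is a deterministic procedure with unrestricted access to $F$, which learns about $T$ only by asking, adaptively, for solutions $y$ of \emph{subproblems}
$$
Ay+b+T(y)\ni0,\qquad \widehat A\text{ positive semidefinite}.
$$
For $K\subset\Omega$, let $N_F(K,\varepsilon)$ be the least number of subproblems with which some linearization method finds a point within distance $\varepsilon$ of the solution $x^*$ of \eqref{eq:ge}, for every maximal monotone $T$ for which there is a solution $x^*\in K$.
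\end{definition}
Our upper bounds use only positive definite $\widehat A$, and our lower bounds on $N_F$ use only Lipschitz, strongly monotone $T$. In both cases each subproblem has exactly one solution, so the convention adopted for other subproblems is immaterial.

\begin{lemma}\label{le:elem}
\begin{enumerate}
\item[(a)] Let $G$ be monotone on a segment $[x,y]$. If $[x',y']$ is a subsegment of relative length $\tau$, then $\Phi_G(x',y')\le\tau\Phi_G(x,y)$. If $x_0,\ldots,x_N$ lie in this order on $[x,y]$, then $\sum_i\rho_G(x_{i-1},x_i)\le\rho_G(x,y)$.
\item[(b)] If $G:\R^n\to\R^n$ and $\Phi_G\equiv0$, then $G$ is affine with skew-symmetric linear part.
\item[(c)] If $G:\R^n\to\R^n$ is a monotone polynomial map and $\Phi_G(a,a+v)=0$, then $\Phi_G(x+tv,y)=\Phi_G(x,y)$ for all $x,y\in\R^n$ and $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x(t):=x+t(y-x)$. The function $\varphi(t):=\langle G(x(t)),y-x\rangle$ is nondecreasing and $\Phi_G(x(s),x(t))=(t-s)(\varphi(t)-\varphi(s))$. This gives the first claim, and the Cauchy--Schwarz inequality gives the second.

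(b) We may assume $G(0)=0$. Then $\langle G(x),x\rangle=0$, and hence $\langle G(x),y\rangle=-\langle x,G(y)\rangle$ for all $x,y$. So $G$ is linear and skew-symmetric.

(c) We may assume $a=0$ and $G(0)=0$. The nondecreasing polynomial $t\mapsto\langle G(tv),v\rangle$ vanishes at $0$ and $1$, hence identically. Therefore
$$
0\le\Phi_G(tv,y)=\langle G(y),y\rangle-t\langle G(y),v\rangle-\langle G(tv),y\rangle .
$$
If $G(tv)$ had degree at least two in $t$, we could take its leading coefficient as $y$ and obtain a contradiction as $t\to+\infty$. So the right-hand side is affine in $t$ and, being nonnegative, constant. This proves the claim for $x=a$, and shows that $\langle G(y),v\rangle=-\langle G(v),y\rangle$. It follows that $\Phi_G(x,x+v)=-\langle G(v),v\rangle=0$ for every $x$, so the argument applies with $x$ in place of $a$.
\end{proof}

We call a set or a map \emph{definable} if it is globally subanalytic. Polynomials are definable, and so are the restrictions of $F$ and $F'$ to a polytope in $\Omega$. Definability is preserved by first-order constructions, in particular by suprema and infima. We use the following facts from \cite{vdD,vdDM}.
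\begin{itemize}
\item[{\bf d1)}] A definable family of nonempty sets has a definable selection.
\item[{\bf d2)}] In a definable family of subsets of $\R$, each member is a union of a uniformly bounded number of intervals, possibly points. In a definable family of real functions on an interval, each member is piecewise monotone with a uniformly bounded number of pieces.
\item[{\bf d3)}] A definable $\varphi:(0,a)\to[0,\infty)$ either vanishes near $0$ or satisfies $\varphi(t)/t^p\to c$ as $t\to0$, for some rational $p$ and some $c>0$.
\end{itemize}
Applying {\bf d3} to $\varphi(t):=\sup(\{0\}\cup\{f(a):g(a)\le t\})$ gives the \L ojasiewicz inequality in the following form.
\begin{lemma}\label{le:loj}
Let $f,g:X\to[0,\infty)$ be definable, with $f$ bounded. If $f(a_k)\to0$ whenever $g(a_k)\to0$, then $f\le Cg^\alpha$ for some $C,\alpha>0$.
\end{lemma}

\section{Analysis of Newton-type methods without nondegeneracy}\label{sec:main}
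We now show that the condition of Definition~\ref{def:metric} decides the best rate of convergence.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^n$ be open and convex, and let $F:\Omega\to\R^n$ be real analytic, strictly monotone and not affine. Let $K\subset\Omega$ be compact and convex, with nonempty interior.
\begin{enumerate}
\item[(i)] Suppose that $F$ is metric on a neighborhood of $K$. Then there are constants $C,c>0$, $\nu>1$ and a linearization method, using a fixed number of subproblems per iteration, such that
\begin{equation}\label{eq:rate}
\|x_k-x^*\|\le C\exp(-c\,\nu^k),\qquad k=0,1,\ldots,
\end{equation}
for every maximal monotone $T$ for which \eqref{eq:ge} has a solution $x^*\in K$. Moreover,
$$N_F(K,\varepsilon)=\Theta(\log\log(1/\varepsilon))\qquad\text{as }\varepsilon\to0.$$
\item[(ii)] Suppose that $F$ fails to be metric on some compact subset of the interior of $K$. Then
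$$N_F(K,\varepsilon)=\Theta(\log(1/\varepsilon))\qquad\text{as }\varepsilon\to0.$$
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\bar x\in\Omega$. If $F$ is metric on some neighborhood of $\bar x$, then (i) applies to all small balls centered at $\bar x$. Otherwise (ii) applies to all of them. For affine $F$, one subproblem suffices. Thus the local classification is complete.
\end{remark}

\begin{remark}\label{re:sym}
We have $\Phi(x,x+h)=\int_0^1\langle\widehat{F'}(x+th)h,h\rangle\,dt$. Hence two maps belong to the same class whenever the quadratic forms of their derivatives are comparable up to constant factors.
\end{remark}

\begin{remark}
The constants depend on $F$ and $K$. They come from compactness and from Lemma~\ref{le:loj}, and we do not estimate them. Only subproblems are counted. The method also solves auxiliary problems that involve $F$ but not $T$.
\end{remark}

{\it In Sections~\ref{sec:basic}--\ref{sec:lower}, $F$ and $K$ are as in Theorem~\ref{th:main}, and $Z$, $Z'$ are fixed polytopes with $Z\subset\operatorname{int}Z'$ and $Z'\subset\Omega$.}

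\subsection{Basic results}\label{sec:basic}
Here we describe $F$ at small scales. By Lemma~\ref{le:loj}, there is an integer $d\ge2$ with
\begin{equation}\label{eq:type}
c\|x-y\|^d\le\Phi(x,y)\le C\|x-y\|^2,\qquad x,y\in Z'.
\end{equation}
For $z\in Z$ and $0<\mu\le1$, let $P=P_{z,\mu}$ be a matrix that maximizes $|\det P|$ subject to
\begin{equation}\label{eq:frame}
z+P\B\subset Z',\qquad \Phi(x,y)\le\mu\quad\text{for all }x,y\in z+P\B .
\end{equation}
The feasible set is compact and contains small multiples of the identity, so $P$ exists and is invertible. By {\bf d1} we choose it definably in $(z,\mu)$. By \eqref{eq:type}, $\|P\|\le C\mu^{1/d}$. With $\Xi_z:=F'(z)-\widehat{F'}(z)$, define
$$
G_{z,\mu}(u):=\mu^{-1}P^*\big[F(z+Pu)-F(z)-\Xi_zPu\big].
$$
Since $\Xi_z$ is skew-symmetric,
$$
\Phi_{z,\mu}(u,v):=\Phi_{G_{z,\mu}}(u,v)=\mu^{-1}\Phi(z+Pu,z+Pv).
$$

\begin{lemma}\label{le:compact}
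If $z_k\in Z$ and $\mu_k\to0$, then a subsequence of $G_{z_k,\mu_k}$ converges, in $C^1$ on bounded sets, to a strictly monotone polynomial map $G:\R^n\to\R^n$ of degree less than $d$.
\end{lemma}
\begin{proof}
Let $G_k$ be the Taylor polynomial of degree $d-1$ of $G_{z_k,\mu_k}$ at $0$. On a bounded set, the $C^1$ norm of the remainder is $O(\mu_k^{-1}\|P_{z_k,\mu_k}\|^{d+1})=O(\mu_k^{1/d})$. Each $G_k$ lies in the finite-dimensional space of polynomial maps $G$ of degree less than $d$ with $G(0)=0$ and $G'(0)$ symmetric. By Lemma~\ref{le:elem}(b), $\max_{\B\times\B}|\Phi_G|$ is a norm on this space, and by \eqref{eq:frame} the sequence $G_k$ is bounded in it. So a subsequence converges to a monotone polynomial map $G$ with $\Phi_G\le1$ on $\B\times\B$.

Suppose that $\Phi_G(a,a+v)=0$ with $v\ne0$. Let $M$ multiply $v$ by $2^n$ and $v^\perp$ by $1/2$, so that $\det M=2$. Each segment in $\frac12\B$ is contained in a segment of twice its length in $\B$. Hence parts (c) and (a) of Lemma~\ref{le:elem} give $\Phi_G(Mu,Mu')\le1/2$ for $u,u'\in\B$. Then $P_{z_k,\mu_k}M$ satisfies \eqref{eq:frame} for large $k$ in the subsequence, which contradicts the maximality of the determinant.
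\end{proof}

We call any such limit $G$ a \emph{blow-up} over $Z$. Fix a finite set $\mathcal E=-\mathcal E\subset\B$ on which no nonzero polynomial of degree at most $d$ vanishes identically. Put
$$
J_{z,\mu}:=\frac1{|\mathcal E|}\sum_{u\in\mathcal E}F'(z+Pu),\qquad
H_{z,\mu}:=\frac1{|\mathcal E|}\sum_{u\in\mathcal E}G_{z,\mu}'(u)=\mu^{-1}P^*(J_{z,\mu}-\Xi_z)P .
$$
The rescaled \emph{linearization error} is
\begin{equation}\label{eq:error}
E_{z,\mu}(u):=G_{z,\mu}(u)-H_{z,\mu}u=\mu^{-1}P^*\big[F(z+Pu)-F(z)-J_{z,\mu}Pu\big].
\end{equation}
In what follows, ``for small $\mu$'' refers to a threshold that may depend on the parameter $R$ but not on the points involved.

\begin{lemma}\label{le:est}
For each $R\ge1$ there are $c,C>0$ such that the following hold for small $\mu$ and all $z\in Z$.
\begin{enumerate}
\item[(a)] $z+P(R\B)\subset Z'$, and $\|G'_{z,\mu}\|\le C$ on $R\B$. For all $u$, $\langle H_{z,\mu}u,u\rangle\ge c\|u\|^2$ and $\|Pu\|\ge c\sqrt\mu\,\|u\|$.
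\item[(b)] If $x_0=z$ and $x_1,x_2,x_3\in\Omega$ satisfy $\Phi(x_{i-1},x_i)\le R\mu$, then $\|P^{-1}(x_i-z)\|\le C$ and $\Phi(z,x_i)\le C\mu$ for each $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion follows from $\|P\|\le C\mu^{1/d}$. For a blow-up $G$ and $v\ne0$, the polynomial $\langle G'(\cdot)v,v\rangle$ is nonnegative and not identically zero, so its mean over $\mathcal E$ is positive. Arguing by contradiction with Lemma~\ref{le:compact}, we obtain the bounds on $G'_{z,\mu}$ and $H_{z,\mu}$. In the same way, for each $R'$ there is $c'>0$ such that, for small $\mu$,
$$
\Phi_{z,\mu}(u,u+e)\ge c'\qquad\text{if }\|u\|\le R'\text{ and }\|e\|=1 .
$$
Taking $u=0$ and using \eqref{eq:type} gives the bound on $P$. By Lemma~\ref{le:elem}(a), we also get $\|u'-u\|\le1+\Phi_{z,\mu}(u,u')/c'$ whenever $\|u\|\le R'$ and $z+Pu'\in\Omega$. Three applications of this inequality bound the vectors $P^{-1}(x_i-z)$. The bound on $\Phi(z,x_i)$ then follows from (a), used with a larger radius.
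\end{proof}

Part (b) with $R=1$, together with the boundedness of $\Phi$ on $Z\times Z$, gives $\kappa\ge1$ such that
\begin{equation}\label{eq:quasi}
\rho(x_0,x_3)\le\kappa\max_{1\le i\le3}\rho(x_{i-1},x_i),\qquad x_0,\ldots,x_3\in Z .
\end{equation}
We measure the lack of self-similarity of $F$ at the point $z$ and the scale $\mu$ by
$$
\delta(z,\mu):=\mu+\max_{u,v\in\B}\big|\Phi_{z,\mu}(u,v)-\Phi_{z,\mu/2}(u,v)\big|\in[\mu,2].
$$
The next lemma says that $\delta$ is small at most scales.

\begin{lemma}\label{le:scales}
There are $m,p>0$ with the following property. For all $z\in Z$ and $0<\eta\le2$, the set $\{\mu\in(0,1]:\delta(z,\mu)\ge\eta\}$ is a union of at most $m$ intervals, each of length at most $p\log(4/\eta)$ in the variable $\log\mu$.
\end{lemma}
\begin{proof}
The number of intervals is bounded by {\bf d2}. Also by {\bf d2}, the functions $\mu\mapsto\Phi_{z,\mu}(u,v)\in[0,1]$, with $z\in Z$ and $u,v\in\B$, have uniformly bounded total variation.

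Fix $\eta$. For small $\mu$, the functions $\Phi_{z,\mu}$ are uniformly Lipschitz on $\B\times\B$. So there is a finite set of pairs $(u,v)$, independent of $z$, with this property: if $\mu\le\eta/4$ is small and $\delta(z,\mu)\ge\eta$, then $|\Phi_{z,\mu}-\Phi_{z,\mu/2}|\ge\eta/2$ at one of these pairs. It follows that the number of integers $j\ge0$ with $\delta(z,2^{-j}b)\ge\eta$ is bounded, uniformly in $z\in Z$ and $b\in(0,1]$.

Hence the supremum of $b/a$, over all $z\in Z$ and all $[a,b]\subset(0,1]$ on which $\delta(z,\cdot)\ge\eta$, is finite; we give it the value $1$ if there is no such interval. It is a nonincreasing definable function of $\eta$. By {\bf d3} it is at most $(4/\eta)^p$ for some $p$.
\end{proof}

We turn to the exactly self-similar maps. Let $G:\R^n\to\R^n$ be a strictly monotone polynomial map. A \emph{similarity} of $G$ is an invertible affine map $g$ with $\Phi_G(gx,gy)=\chi(g)\Phi_G(x,y)$ for some constant $\chi(g)>0$ and all $x,y$. It is an \emph{isometry} if $\chi(g)=1$. A \emph{center} of $G$ is a fixed point of a similarity with $\chi=1/2$.

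\begin{definition}
The map $G$ is \emph{twisted} if it has a center $a$ and a one-parameter group of isometries $g_t$ such that the curve $\gamma(t):=g_t(a)$ satisfies $\gamma'(0)\ne0$ and $\langle G'(a)\gamma'(0),\gamma'(0)\rangle=0$.
\end{definition}
In that case, with $\varrho(t):=\rho_G(\gamma(t),a)$,
\begin{equation}\label{eq:snow}
\rho_G(\gamma(s),\gamma(t))=\varrho(|t-s|),\qquad 0<\varrho(t)=o(t)\quad\text{as }t\downarrow0 .
\end{equation}

\begin{lemma}\label{le:centers}
Let $G:\R^n\to\R^n$ be a strictly monotone polynomial map, and let $H$ be the mean of $G'$ over $\mathcal E$.
\begin{enumerate}
\item[(a)] For each center $a$ there is a matrix $W_a$ such that $x\mapsto a+e^{tW_a}(x-a)$ is a similarity with $\chi=e^t$ for all $t\in\R$. The eigenvalues of $W_a$ have real parts in $(0,1/2]$.
\item[(b)] If $G$ is not twisted and $0$ is a center, then all centers lie in a linear subspace $V$ such that
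$$
G(v)-G(0)=Hv,\qquad \Phi_G(v,v')=\langle H(v-v'),v-v'\rangle,\qquad v,v'\in V .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The similarities form a real algebraic group, and so do those that fix $a$. The latter group therefore has finitely many connected components. The continuous homomorphism $\chi$ takes infinitely many values on it, so $\chi$ is nontrivial on the identity component. This gives $W_a$.

For $x\ne0$ we have $\Phi_G(a+e^{-tW_a}x,a)=e^{-t}\Phi_G(a+x,a)$. By Lemma~\ref{le:elem}(a), $\Phi_G(\cdot,a)$ is bounded away from zero outside each neighborhood of $a$, so $e^{-tW_a}x\to0$ as $t\to\infty$. Since $\Phi_G(a+y,a)=O(\|y\|^2)$, we also have $\|e^{-tW_a}x\|\ge c(x)e^{-t/2}$ for $t\ge0$, with $c(x)>0$. These two facts locate the eigenvalues.

(b) The Lie algebra of the group of similarities consists of affine vector fields $Mx+v$, which we write as $(M,v)$. The fields that generate isometries form an ideal $\mathfrak n$, the kernel of the differential of $\chi$. Put $W:=W_0$ and
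$$V:=\{v:(M,v)\in\mathfrak n\text{ for some }M\}.$$
Taking brackets with the field $Wx$ shows that $\mathfrak n$ is invariant under $\mathcal L(M,v):=(WM-MW,Wv)$. In particular $WV\subset V$.

Since $G$ is not twisted, the quadratic form $\langle G'(0)v,v\rangle=\lim_{s\to0}s^{-2}\Phi_G(sv,0)$ is positive definite on $V$. It is multiplied by $e^t$ when $v$ is replaced by $e^{tW}v$. So all eigenvalues of $W|_V$ have real part $1/2$. Let $\pi$ be the characteristic polynomial of $M\mapsto WM-MW$. Its roots are differences of eigenvalues of $W$, and by (a) their real parts are less than $1/2$. Hence $\pi(W)V=V$. As $\pi(\mathcal L)(M,v)=(0,\pi(W)v)$, we conclude that $(0,v)\in\mathfrak n$ for every $v\in V$. In other words, translations by vectors of $V$ are isometries.

Let $a$ be a center. Taking the bracket of $(0,v)$ with the field $W_a(x-a)$ gives $W_aV\subset V$, and so $W_aV=V$. The field $Wx-W_a(x-a)$ lies in $\mathfrak n$, so $W_aa\in V$. Thus $a\in V$.

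Finally, let $v\in V$. Differentiating $\Phi_G(x+tv,y+tv)=\Phi_G(x,y)$ at $t=0$ and using Lemma~\ref{le:elem}(b), we get $G'(x)v=w+\Xi x$ with $\Xi$ skew-symmetric. Since $\langle G'(x)v,v\rangle\ge0$ for all $x$, we must have $\Xi v=0$. Integration along $[0,v]$ gives $G(v)-G(0)=w$, and averaging over $\mathcal E=-\mathcal E$ gives $Hv=w$. The second formula follows from $\Phi_G(v,v')=\Phi_G(v-v',0)$.
\end{proof}

The next result transfers this rigidity back to $F$. It plays the role that the bound on the linearization error by a majorant function plays in \cite{Silva}.

\begin{lemma}\label{le:flat}
Suppose that no blow-up over $Z$ is twisted. For each $R\ge1$ there are $C,\alpha>0$ such that the following holds for small $\mu$. If $x_0,\ldots,x_3\in Z$ satisfy $\Phi(x_{i-1},x_i)\le R\mu$, and $\Delta:=\max_i\delta(x_i,\mu)$, then
$$
\big\|E_{x_0,\mu}\big(P_{x_0,\mu}^{-1}(x_1-x_0)\big)\big\|\le C\Delta^\alpha,\qquad
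\rho(x_0,x_3)\le\sum_{i=1}^3\rho(x_{i-1},x_i)+C\sqrt\mu\,\Delta^\alpha .
$$
\end{lemma}
\begin{proof}
Put $u_i:=P_{x_0,\mu}^{-1}(x_i-x_0)$ and
$$
f:=\|E_{x_0,\mu}(u_1)\|+\mu^{-1/2}\max\Big\{0,\ \rho(x_0,x_3)-\sum_i\rho(x_{i-1},x_i)\Big\}.
$$
This is a definable function of $(\mu,x_0,\ldots,x_3)$, and it is bounded by Lemma~\ref{le:est}. By Lemma~\ref{le:loj}, it suffices to show that every sequence along which $\Delta\to0$ has a subsequence along which $f\to0$. Along such a sequence $\mu\to0$, so we may assume that $G_{x_0,\mu}$ tends to a blow-up $G$ and that $u_i\to a_i$, with $a_0=0$.

Fix $i$, and put $M:=P_{x_0,\mu}^{-1}P_{x_i,\mu}$ and $M':=P_{x_0,\mu}^{-1}P_{x_i,\mu/2}$. Lemma~\ref{le:est}(b), applied to the chain $x_0$, $x_i$, $x_i+P_{x_i,\mu}u$ with $u\in\B$, shows that $M$ is bounded. The same holds for $M'$, so we may assume that $M\to\bar M$ and $M'\to\bar M'$. We have
$$
\Phi_{x_i,\mu}(u,v)=\Phi_{x_0,\mu}(u_i+Mu,u_i+Mv),\qquad
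\Phi_{x_i,\mu/2}(u,v)=2\,\Phi_{x_0,\mu}(u_i+M'u,u_i+M'v).
$$
By Lemma~\ref{le:compact}, the limits of both functions are positive for $u\ne v$. Hence $\bar M$ and $\bar M'$ are invertible. The two limits are polynomials, and they agree on $\B\times\B$ because $\delta(x_i,\mu)\to0$. Therefore $x\mapsto a_i+\bar M'\bar M^{-1}(x-a_i)$ is a similarity of $G$ with $\chi=1/2$.

Thus every $a_i$ is a center. By Lemma~\ref{le:centers}(b), $G(a_1)=Ha_1$, and $\rho_G$ satisfies the triangle inequality on the points $a_i$. So $f\to0$.
\end{proof}

We can now relate blow-ups to Definition~\ref{def:metric}.

\begin{proposition}\label{pr:metric}
If $F$ is metric on $Z'$, then no blow-up over $Z$ is twisted. If no blow-up over $Z$ is twisted, then $F$ is metric on $Z$.
\end{proposition}
\begin{proof}
If \eqref{eq:polygon} holds for $F$ on $Z'$, it holds on $\R^n$ for every blow-up. For a twisted blow-up, \eqref{eq:snow} would give $0<\varrho(t)\le CN\varrho(t/N)\to0$ as $N\to\infty$, which is absurd.

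For the second assertion, Lemma~\ref{le:flat} provides $\bar r\in(0,1]$ and a function $\beta(x,r):=C\delta(x,r^2)^\alpha$ such that, for points of $Z$ and $r\le\bar r$,
\begin{equation}\label{eq:tri}
\max_{1\le i\le 3}\rho(x_{i-1},x_i)\le2\kappa r\quad\Longrightarrow\quad
\rho(x_0,x_3)\le\sum_{i=1}^3\rho(x_{i-1},x_i)+r\max_{0\le i\le 3}\beta(x_i,r).
\end{equation}
We will split a chain repeatedly and pay for the errors in \eqref{eq:tri} by weighting its length.

\emph{Setup.} Let $\eta:=1/27$. Choose an integer $l\ge1$ with $2\kappa(2/3)^l\le\eta$, and then $\Lambda$ with $2e^{-\Lambda\eta}\le(2/3)^l$. Consider a chain in $Z$ for which the sum in \eqref{eq:polygon} equals $\sigma>0$. For a small $r_0\le\bar r$, subdivide each of its segments into steps with $\rho=\eta r_0$, followed by at most one shorter step. By Lemma~\ref{le:elem}(a), if $r_0$ is small enough, the new chain $x_0,\ldots,x_N$ satisfies $Nr_0\le2\sigma/\eta$. So it suffices to prove that $\rho(x_0,x_N)\le CNr_0$.

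For $s,t\in[0,Nr_0]$ put $x(s):=x_{\lfloor s/r_0\rfloor}$ and $\rho(s,t):=\rho(x(s),x(t))$. Then
\begin{equation}\label{eq:base}
\rho(s,t)\le\eta r_0\qquad\text{if }|s-t|\le r_0 .
\end{equation}
For the indices $j\ge0$ with $r_j:=(3/2)^jr_0\le\bar r$, define step functions $e_j$ and measures $L_j$ by
$$
e_0:=1,\qquad e_j(s):=\beta(x(s),r_j)+\tfrac23e_{j-1}(s),\qquad
L_j(I):=\int_I\exp\Big(\Lambda\sum_{i=1}^je_i(s)\Big)\,ds .
$$
Note that $r_je_j(s)=r_j\beta(x(s),r_j)+r_{j-1}e_{j-1}(s)$ and $L_0\le L_1\le\cdots$. By Lemma~\ref{le:scales}, for each $x\in Z$ and $i\ge0$ at most $C(i+1)$ indices $j$ satisfy $\delta(x,r_j^2)\ge2^{-i}$. Hence $\sum_je_j\le C_1$, with $C_1$ independent of the chain and of $r_0$.

We claim that every interval $I=[s,t]$ with $L_j(I)\le r_j$ satisfies
\begin{align}
\rho(s,t)&\le L_j(I)+r_j\big(e_j(s)+e_j(t)\big),\label{eq:claim1}\\
\rho(s,t)&\le2\kappa r_j .\label{eq:claim2}
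\end{align}
For $j=0$ this follows from \eqref{eq:base}. Let $j\ge1$, and assume the claim for all smaller indices.

Call a point $u\in I$ \emph{good} if $e_j(u)\le\eta$. Call $[p,q]\subset I$ \emph{negligible} if $L_{j-1}([p,q])\le2e^{-\Lambda\eta}r_j$. A negligible interval satisfies $\rho(p,q)\le\eta r_j$. This follows from \eqref{eq:claim2} at the index $j-l$ if $j\ge l$, and from \eqref{eq:base} if $j<l$. A subinterval of $I$ with no good interior point has $L_{j-1}$-measure at most $e^{-\Lambda\eta}r_j$. So it is negligible, and it remains so after a sufficiently small enlargement.

\emph{Proof of \eqref{eq:claim1}.} If $L_j(I)\le r_{j-1}$, use \eqref{eq:claim1} at the index $j-1$. Otherwise let $I'$ be the middle third of $I$ with respect to $L_j$, and let $e_*:=\min_{I'}e_j$. We have $L_j(I')\ge2r_j/9$ and $e^{-\Lambda\eta}\le1/2$. By concavity of $1-e^{-\Lambda x}$,
\begin{equation}\label{eq:gain}
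L_j(I)-L_{j-1}(I)\ge\big(1-e^{-\Lambda e_*}\big)L_j(I')\ge3r_j\min\{e_*,\eta\}.
\end{equation}

Suppose first that $e_*\le\eta$, and take $p\in I'$ with $e_j(p)=e_*$. Both $[s,p]$ and $[p,t]$ have $L_{j-1}$-measure at most $r_{j-1}$. The induction hypothesis for these intervals, together with \eqref{eq:tri} for $r=r_j$, gives
$$
\rho(s,t)\le L_{j-1}(I)+r_j\big(e_j(s)+e_j(t)\big)+2e_*r_j .
$$

Suppose next that $e_*>\eta$. Enlarge $I'$ to a negligible interval $[p,q]$ such that $p=s$ or $p$ is good, and $q=t$ or $q$ is good. Apply the induction hypothesis to $[s,p]$ if $p\ne s$, and to $[q,t]$ if $q\ne t$. Then \eqref{eq:tri}, for the points $x(s),x(p),x(q),x(t)$, gives
$$
\rho(s,t)\le L_{j-1}(I)+r_j\big(e_j(s)+e_j(t)\big)+3\eta r_j .
$$
In both cases \eqref{eq:gain} yields \eqref{eq:claim1}.

\emph{Proof of \eqref{eq:claim2}.} If $I$ has no good point, it is negligible. Otherwise there are good points $p\le q$ such that $[s,p]$ and $[q,t]$ are negligible. By \eqref{eq:claim1}, $\rho(p,q)\le(1+2\eta)r_j\le2r_j$. Now \eqref{eq:quasi} gives \eqref{eq:claim2}, and the claim is proved.

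\emph{Conclusion.} Take the least $j$ with $(3/2)^jr_0\ge e^{\Lambda C_1}Nr_0$. If $(3/2)^jr_0\le\bar r$, then \eqref{eq:claim2} applies to $[0,Nr_0]$ and gives $\rho(x_0,x_N)\le CNr_0$. Otherwise $Nr_0\ge c\bar r$, and the same bound holds because $\rho$ is bounded on $Z\times Z$.
\end{proof}

\subsection{The Newton iteration}\label{sec:iter}
In this subsection $T$ is maximal monotone and \eqref{eq:ge} has a solution $x^*\in Z$. The method produces points $x_k\in Z'$ and numbers $\mu_k\ge0$ such that
\begin{equation}\label{eq:inv}
\Phi(x_k,x^*)\le\mu_k .
\end{equation}
Its parameters depend only on $F$, $Z$ and $Z'$. Let $R_0\ge1$ be the constant $C$ of Lemma~\ref{le:est}(b) for $R=1$. By Lemma~\ref{le:est}(a) there are $c_0,\ell>0$ such that, for small $\mu$, we have $\langle H_{z,\mu}u,u\rangle\ge c_0\|u\|^2$ and $E_{z,\mu}$ is $\ell$-Lipschitz on $(R_0+1)\B$. Put $C_0:=(2R_0+1)(1+\ell/c_0)$. Let $\mathcal N$ be a finite set that contains $0$ and has a point within $\min\{c_0,1/(2C_0)\}$ of each point of $\ell R_0\B$. Choose $\mu_0\in(0,1]$ below the thresholds of Lemma~\ref{le:est} for $R=1$ and $R=R_0+1$. When Lemma~\ref{le:flat} applies, take $\mu_0$ also below its threshold for $R=R_0$.

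\medskip
\noindent{\bf Initialization.} Solve $y_b+b+T(y_b)\ni0$ for all $b$ in a fixed, sufficiently fine finite net of the set $\{F(z)-z:z\in Z\}$. Among the points $y_b\in Z'$, let $x_0$ be one that minimizes $\|F(y_b)-y_b-b\|$.

\medskip
\noindent{\bf Iteration.} If $\mu_k=0$, then $x_k=x^*$ and we stop. Otherwise write $\mu:=\mu_k$.
\begin{enumerate}
\item Let $U:=\{z\in Z:\Phi(z,x_k)\le\mu\}$. Choose $z\in U$ with $\delta(z,\mu)\le2\inf_U\delta(\cdot,\mu)$, and write $P:=P_{z,\mu}$.
\item For each $b\in\mathcal N$, solve
\begin{equation}\label{eq:step}
F(z)+J_{z,\mu}(y_b-z)+\mu P^{-*}b+T(y_b)\ni0,
\end{equation}
and put $u_b:=P^{-1}(y_b-z)$.
\item Among the $b$ with $\|u_b\|\le R_0+1$, choose one that minimizes $\|E_{z,\mu}(u_b)-b\|$. Set
$$x_{k+1}:=y_b,\qquad \mu_{k+1}:=(2R_0+1)\,\mu\,\|E_{z,\mu}(u_b)-b\|.$$
\end{enumerate}
For $b=0$, \eqref{eq:step} is a Newton step from $z$ with an averaged derivative. The other values of $b$ are a safeguard for the scales at which $F$ is far from self-similar.

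\begin{proposition}\label{pr:upper}
The method is well defined, \eqref{eq:inv} holds, and $\mu_{k+1}\le\mu_k/2$. If no blow-up over $Z$ is twisted, then $\mu_k\le C\exp(-\nu^k)$, with $C$ and $\nu>1$ independent of $T$.
\end{proposition}
\begin{proof}
Let $\varsigma$ be the mesh of the initial net. Some $b$ satisfies $\|F(x^*)-x^*-b\|\le\varsigma$, and monotonicity of $T$ gives $\|y_b-x^*\|\le\varsigma$. For small $\varsigma$ it follows that $y_b\in Z'$ and $\|F(y_b)-y_b-b\|\le C\varsigma$. Hence $F(x_0)+T(x_0)$ contains a vector $w$ with $\|w\|\le C\varsigma$. Then $\Phi(x_0,x^*)\le\langle w,x_0-x^*\rangle\le\mu_0$ if $\varsigma$ is small enough.

Assume \eqref{eq:inv} with $0<\mu\le\mu_0$, so that $x^*\in U$. Put $u^*:=P^{-1}(x^*-z)$ and drop the subscripts $z,\mu$ from $E$ and $H$. Lemma~\ref{le:est}(b), for the chain $z,x_k,x^*$, gives $\|u^*\|\le R_0$ and $\Phi(z,x^*)\le R_0\mu$. Since $P^*\widehat{J_{z,\mu}}P=\mu\widehat H$ is positive definite, \eqref{eq:step} has a unique solution. Comparing \eqref{eq:step} with $-F(x^*)\in T(x^*)$ and using \eqref{eq:error}, we obtain
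$$
c_0\|u_b-u^*\|^2\le\langle H(u_b-u^*),u_b-u^*\rangle\le\langle E(u^*)-b,u_b-u^*\rangle .
$$
This has two consequences. First, if $\|u_b\|\le R_0+1$, then $y_b\in Z'$ and
$$
\Phi(y_b,x^*)=\mu\big\langle E(u_b)-E(u^*)+H(u_b-u^*),u_b-u^*\big\rangle\le\mu\langle E(u_b)-b,u_b-u^*\rangle,
$$
so \eqref{eq:inv} is preserved. Second, if $b\in\mathcal N$ and $\|E(u^*)-b\|\le c_0$, then $\|u_b\|\le R_0+1$ and $\|E(u_b)-b\|\le(1+\ell/c_0)\|E(u^*)-b\|$. For such $b$,
\begin{equation}\label{eq:onestep}
\mu_{k+1}\le C_0\,\mu\,\|E(u^*)-b\| .
\end{equation}
As $\|E(u^*)\|\le\ell R_0$, the choice of $\mathcal N$ shows that Step 3 is well defined and that $\mu_{k+1}\le\mu/2$.

Moreover, $\mu_{k+1}\le C\mu\|E(u^*)\|$. This is \eqref{eq:onestep} with $b=0$ when $\|E(u^*)\|\le c_0$, and it is trivial otherwise. Suppose now that no blow-up is twisted. By Step 1, $\delta(z,\mu)\le2\delta(x^*,\mu)$. So Lemma~\ref{le:flat}, applied to the chain $z,x^*,x^*,x^*$, gives
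$$
\mu_{k+1}\le C\mu_k\,\delta(x^*,\mu_k)^\alpha .
$$
Put $t_k:=\log(1/\mu_k)$ and $\lambda_k:=\log(4/\delta(x^*,\mu_k))$. Then
$$
\log2\le\lambda_k\le t_k+\log4,\qquad t_{k+1}-t_k\ge\max\{\log2,\ \alpha\lambda_k-C\}\ge c\lambda_k .
$$
Fix $\lambda\ge\log2$, and consider the indices $j$ with $\lambda\le\lambda_j\le2\lambda$. By Lemma~\ref{le:scales}, the corresponding $t_j$ lie in $m$ intervals of length at most $2p\lambda$. They are at least $c\lambda$ apart, so there are at most $m(1+2p/c)$ of them. The numbers $\lambda_0,\ldots,\lambda_k$ are covered by $C\log(t_k+2)$ ranges $[\lambda,2\lambda]$. Hence $k\le C\log(t_k+2)$, that is, $t_k\ge\nu^k-2$ with $\nu:=e^{1/C}$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
We now answer the subproblems of a given method one at a time, and construct $T$ afterwards. On $\R^n\times\R^n$ let $Q(x,w):=\langle x,w\rangle$, and for a map $G$ let $\Gamma_G:=\{(x,-G(x))\}$. Solving \eqref{eq:ge} means finding a point of $\Gamma_F$ on the graph of $T$.

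A \emph{test plane} is an $n$-dimensional affine subspace $\Pi$ such that $Q(p-p')\le0$ for all $p,p'\in\Pi$. A subproblem asks for a point of the graph of $T$ on the test plane $\{(y,-Ay-b):y\in\R^n\}$. The vertical planes $\{x\}\times\R^n$ are also test planes. A \emph{record} is a finite set $\mathcal A\subset\R^{2n}$ such that $Q(p-p')>0$ for all distinct $p,p'\in\mathcal A$. A set is \emph{free} for $\mathcal A$ if $Q(q-p)>0$ for each of its points $q$ and each $p\in\mathcal A$.

\begin{lemma}\label{le:adv}
\begin{enumerate}
\item[(a)] Every record lies on the graph of a Lipschitz, strongly monotone map $T:\R^n\to\R^n$.
\item[(b)] Let $B[q,r]$ be free for a record $\mathcal A$ and disjoint from a test plane $\Pi$. Then there is $p\in\Pi$ such that $\mathcal A\cup\{p\}$ is a record for which $B[q,r/2]$ is free.
\end{enumerate}
\end{lemma}
\begin{proof}
In the orthonormal coordinates $\xi=(x+w)/\sqrt2$ and $\zeta=(x-w)/\sqrt2$, we have $2Q=\|\xi\|^2-\|\zeta\|^2$. So a record is the graph of a map $\xi\mapsto\zeta$ on a finite set, with Lipschitz constant less than one. By Kirszbraun's theorem \cite{Kirszbraun}, this map extends to a map $\psi$ on $\R^n$ with the same constant. Since $\xi\mapsto\xi+\psi(\xi)$ is a bi-Lipschitz bijection, the graph of $\psi$ is, in the coordinates $(x,w)$, the graph of a Lipschitz, strongly monotone map. This proves (a).

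For (b), translate so that $q=0$, and let $D:=\{(\xi,\zeta):\|\xi\|\le r,\ \zeta=0\}$. By compactness, $\mathcal A\cup D$ is again the graph of a contraction. Extend it to a contraction $\psi$ on $\R^n$. The plane $\Pi$ is the graph of a nonexpansive map $\zeta\mapsto\xi$, so Banach's fixed point theorem gives a point $p=(\xi,\psi(\xi))\in\Pi$. Clearly $\mathcal A\cup\{p\}$ is a record. Since $p\notin D$, we have $\|\xi\|>r$, and hence $\|\psi(\xi)\|\le\|\xi\|-r$. If $(\xi',\zeta')\in B[0,r/2]$, then $\|\xi'\|+\|\zeta'\|<r$, and so
$$
\|\psi(\xi)-\zeta'\|\le\|\xi\|-r+\|\zeta'\|<\|\xi\|-\|\xi'\|\le\|\xi-\xi'\| .
$$
Thus $B[0,r/2]$ is free.
\end{proof}

The first lower bound uses only that $F$ is not affine.

\begin{proposition}\label{pr:loglog}
For small $\varepsilon$, $N_F(K,\varepsilon)\ge\log_2\log(1/\varepsilon)-C$.
\end{proposition}
\begin{proof}
There are $\bar x\in\operatorname{int}K$ and a unit vector $v$ with $F''(\bar x)[v,v]\ne0$. Let $q(x):=(x,-F(x))$, and let $v_1,\ldots,v_n$ be the standard basis. As $x\to\bar x$ and $h\downarrow0$, the $n+1$ vectors
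$$
\frac{q(x+hv_i)-q(x)}h\quad(1\le i\le n),\qquad\frac{q(x+hv)-2q(x)+q(x-hv)}{h^2}
$$
tend to linearly independent limits. So, for $x$ near $\bar x$ and small $h$, every $n$-dimensional affine subspace is at distance greater than $ch^2$ from one of the $n+3$ points of $\Gamma_F$ that appear here. Taking $h$ to be a small multiple of $r$, we find $r_0,c_1>0$ with the following property. For every test plane $\Pi$, each ball $B[q(x),r]\subset B[q(\bar x),r_0]$ contains a ball $B[q(x'),2c_1r^2]$ disjoint from $\Pi$. We may assume that $B[\bar x,r_0]\subset K$.

Put $r_{k+1}:=c_1r_k^2$, so that $r_k\ge\exp(-C2^k)$. Start from the empty record and answer each subproblem by Lemma~\ref{le:adv}(b). After $N$ subproblems there is a free ball of radius $r_N$ centered on $\Gamma_F$. If the method then returns $\hat x$, apply the property above to $\{\hat x\}\times\R^n$. This gives a free point $q(x')$ with $x'\in K$ and $\|x'-\hat x\|>r_{N+1}$. Add it to the record. Lemma~\ref{le:adv}(a) gives an operator $T$, consistent with all answers, for which $x^*=x'$. Hence $\varepsilon>\exp(-C2^{N+1})$.
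\end{proof}

For a twisted map, each answer costs only a constant factor in the radius of the free region.

\begin{lemma}\label{le:game}
Let $G$ be twisted, with center $a$ and isometries $g_t$ as in the definition, and let $\mathcal D_0:=B[(a,-G(a)),1]$. There is $\theta\in(0,1)$ with the following property. If test planes $\Pi_1,\Pi_2,\ldots$ are presented one at a time, one can choose in turn points $p_k\in\Pi_k$ and compact sets $\mathcal D_k\subset\mathcal D_{k-1}$ so that:
\begin{enumerate}
\item[(a)] $\{p_1,\ldots,p_k\}$ is a record for which $\mathcal D_k$ is free;
\item[(b)] $\mathcal D_k$ contains a closed ball of radius $\theta^k$ centered on $\Gamma_G$, and $\operatorname{dist}(\mathcal D_k,\Pi_k)\ge\theta^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be a similarity with linear part $M$ and ratio $\chi$. By Lemma~\ref{le:elem}(b), $M^*G(gu)-\chi G(u)=w_0+\Xi u$ with $\Xi$ skew-symmetric. The invertible affine map
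$$
\tilde g(u,w):=\big(gu,\ M^{-*}(\chi w-w_0-\Xi u)\big)
$$
sends $(u,-G(u))$ to $(gu,-G(gu))$, and it multiplies $Q(p-p')$ by $\chi$. Hence it preserves $\Gamma_G$ and the notions of test plane, record and free set.

Let $\Upsilon$ be this lift for $g(u)=a+e^{-W_a}(u-a)$. It fixes $q_0:=(a,-G(a))$. Its linear part is block triangular, with diagonal blocks $e^{-W_a}$ and $e^{-1}e^{W_a^*}$. By Lemma~\ref{le:centers}(a), both have spectral radius less than one. So the sets $\Upsilon^j(\mathcal D_0)$ shrink to $q_0$.

By \eqref{eq:snow}, there are arbitrarily small $h>0$ with $\varrho(2h)>2\varrho(h)$; otherwise $\varrho(t)\le2^j\varrho(2^{-j}t)\to0$ for small $t$. Choose such an $h$ for which the points $q_i:=\tilde g_{ih}(q_0)$, $i=-1,0,1$, lie in $B[q_0,1/2]$. These points violate the triangle inequality for $\sqrt{-Q}$. On the directions of a test plane, however, $\sqrt{-Q}$ is a seminorm. By continuity there is $\sigma\in(0,1/2)$ such that every test plane misses one of the balls $B[q_i,\sigma]\subset\mathcal D_0$. Fix $j$ so large that $\Psi_i:=\tilde g_{ih}\circ\Upsilon^j$ maps $\mathcal D_0$ into $B[q_i,\sigma/2]$ for $i=-1,0,1$.

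If $\mathcal D_0$ is free and $\Pi$ is a test plane, Lemma~\ref{le:adv}(b) gives an answer after which some $\Psi_i(\mathcal D_0)$ is free and at distance at least $\sigma/2$ from $\Pi$. At step $k$, apply this in the coordinates given by $\Psi_{i_1}\circ\cdots\circ\Psi_{i_{k-1}}$, and put $\mathcal D_k:=\Psi_{i_1}\circ\cdots\circ\Psi_{i_k}(\mathcal D_0)$. The lemma holds for any positive $\theta\le\sigma/2$ that does not exceed the least singular value of the linear parts of the $\Psi_i$.
\end{proof}

\begin{proposition}\label{pr:log}
If $Z'\subset K$ and some blow-up over $Z$ is twisted, then $N_F(K,\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon$.
\end{proposition}
\begin{proof}
Let $G$ be a twisted blow-up, let $a$ and $\theta$ be as in Lemma~\ref{le:game}, and put $R:=\|a\|+1$. For small $\eta>0$, consider the $\mu\le\eta$ for which some $z\in Z$ satisfies
\begin{equation}\label{eq:close}
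\max_{R\B}\|G_{z,\mu}-G\|\le\eta .
\end{equation}
Their supremum is a positive definable function of $\eta$. By {\bf d3}, for all small $\eta$ we can achieve \eqref{eq:close} with $\eta^C\le\mu\le\eta$.

Let $N:=N_F(K,\varepsilon)$, which we may assume finite and which is large by Proposition~\ref{pr:loglog}. Choose $z$ and $\mu$ as above for $\eta:=\theta^N/2$. The affine map
$$
(u,w)\mapsto\big(z+Pu,\ \mu P^{-*}w-F(z)-\Xi_zPu\big)
$$
multiplies $Q(p-p')$ by $\mu$ and carries $\Gamma_{G_{z,\mu}}$ onto $\Gamma_F$. In the coordinates $(u,w)$, answer the $N$ subproblems of an optimal method by Lemma~\ref{le:game}. Afterwards some ball $B[(u,-G(u)),\theta^N]\subset\mathcal D_0$ is free. Choose $u'$ with $\|u'-u\|=c\theta^N$, where $c$ is so small that $(u',-G(u'))$ is within $\theta^N/2$ of the center of this ball. By \eqref{eq:close}, the points of $\Gamma_{G_{z,\mu}}$ over $u$ and over $u'$ are both free.

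By Lemma~\ref{le:adv}(a), each of the points $z+Pu$ and $z+Pu'$ is the solution of \eqref{eq:ge} for some $T$ consistent with all answers. By Lemma~\ref{le:est}(a), both lie in $Z'\subset K$, and their distance is at least $c\sqrt\mu\,\theta^N\ge e^{-CN}$. Hence $2\varepsilon\ge e^{-CN}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
(i) Choose the polytopes so that $K\subset Z$ and $F$ is metric on $Z'$. By Proposition~\ref{pr:metric}, no blow-up over $Z$ is twisted. Proposition~\ref{pr:upper} and \eqref{eq:type} give
$$
\|x_k-x^*\|\le C\mu_k^{1/d}\le C\exp(-\nu^k/d).
$$
This is \eqref{eq:rate}. The initialization and each iteration use a fixed number of subproblems, so $N_F(K,\varepsilon)=O(\log\log(1/\varepsilon))$. Proposition~\ref{pr:loglog} gives the matching lower bound.

(ii) Choose first polytopes with $K\subset Z$. The inequality $\mu_{k+1}\le\mu_k/2$ of Proposition~\ref{pr:upper} and \eqref{eq:type} give $N_F(K,\varepsilon)=O(\log(1/\varepsilon))$. For the lower bound, choose instead polytopes such that $Z'\subset K$ and $Z$ contains the compact set on which $F$ is not metric. By Proposition~\ref{pr:metric}, some blow-up over $Z$ is twisted, and Proposition~\ref{pr:log} applies.
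\end{proof}

\section{Some special cases}\label{sec:special}
If $\widehat{F'}(\bar x)$ is positive definite, then $\rho(x,y)$ is comparable to $\|x-y\|$ near $\bar x$, and part (i) of Theorem~\ref{th:main} applies. In this case the quadratic convergence of \eqref{eq:newton} and Proposition~\ref{pr:loglog} show that, on small balls, Newton's method is optimal up to an additive constant in the number of subproblems. We now treat degenerate maps of both classes.

\subsection{Under a convex-concave structure}
For minimization and saddle point problems, the slow alternative never occurs.

\begin{theorem}\label{th:saddle}
Let $\Omega\subset\R^{n_1}\times\R^{n_2}$ be open and convex, with $n_2\ge0$. Let $f:\Omega\to\R$ be real analytic, strictly convex in the first variable and strictly concave in the second. Then $F:=(\nabla_xf,-\nabla_yf)$ is metric on every compact subset of $\Omega$. Consequently, \eqref{eq:rate} is attained on every compact convex $K\subset\Omega$, uniformly in $T$.
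\end{theorem}
\begin{proof}
The map $F$ is strictly monotone, and the affine case is trivial. By Proposition~\ref{pr:metric}, it suffices to show that no blow-up $G$, over any polytope, is twisted.

We first check that $G$ is again a saddle operator. Let $\Sigma:=\operatorname{diag}(I_{n_1},-I_{n_2})$. The matrices $\Sigma F'$ and $\Sigma\Xi_z$ are symmetric, and $\Sigma\widehat{F'}\Sigma=\widehat{F'}$. So the involution $\Sigma_P:=P^{-1}\Sigma P$ makes $\Sigma_P^*G'_{z,\mu}$ symmetric and satisfies $\Sigma_P^*\widehat{H_{z,\mu}}\Sigma_P=\widehat{H_{z,\mu}}$. By Lemma~\ref{le:est}(a), $\Sigma_P$ is bounded. In the limit we obtain an involution $\bar\Sigma$, with the same trace as $\Sigma$, such that $\bar\Sigma^*G'$ is symmetric. Replacing $G$ by $M^*G(M\,\cdot)$ for a suitable invertible $M$, we may assume $\bar\Sigma=\Sigma$. Then $G=\Sigma\nabla L$ for a polynomial $L$, and $S:=\widehat{G'}=\operatorname{diag}(L_{xx},-L_{yy})$ is positive semidefinite.

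We claim that, at every point $u$,
\begin{equation}\label{eq:third}
L'''(u)[\xi,\xi',\cdot]=0\qquad\text{for }\xi,\xi'\in\ker S(u).
\end{equation}
Let subscripts denote directional derivatives, and take $v\in\ker L_{xx}(u)$ and $w\in\ker L_{yy}(u)$. The functions $L_{vv}\ge0$ and $L_{ww}\le0$ vanish at $u$. So their gradients vanish at $u$, and $L_{vvww}(u)$ is both nonnegative and nonpositive. Hence $L_{vv}(u+tw)=O(|t|^3)$. For every direction $e$ of the first variable we have $L_{ve}^2\le L_{vv}L_{ee}$, and therefore $L_{vwe}(u)=0$. Exchanging the two variables gives the same for every direction $e$ of the second. Thus the gradients of $L_{vv}$, $L_{vw}$ and $L_{ww}$ all vanish at $u$, and \eqref{eq:third} follows by polarization.

The space $\ker S(u)$ is invariant under $\Sigma$, and $2S=\Sigma L''+L''\Sigma$. So \eqref{eq:third} implies
\begin{equation}\label{eq:third2}
G''(u)[\xi,\xi']=0,\qquad(\partial_\xi S(u))\,\xi'=0,\qquad\xi,\xi'\in\ker S(u).
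\end{equation}
Suppose that $G$ is twisted. Let $e^{tM}$ be the linear part of $g_t$, and put $Y:=\ker S(a)$. Since $g_t$ is an isometry, $\ker S(\gamma(t))=e^{tM}Y$, and this space contains $\gamma'(t)=e^{tM}\gamma'(0)$. For $\xi\in Y$, differentiate $S(\gamma(t))e^{tM}\xi=0$ at $t=0$. By \eqref{eq:third2} we get $M\xi\in Y$. So $\ker S(\gamma(t))=Y$ and $\gamma(t)-a\in Y$ for all $t$. By \eqref{eq:third2} again, the restriction of $G'(\gamma(t))$ to $Y$ does not depend on $t$. Therefore $G(\gamma(t))-G(a)=G'(a)(\gamma(t)-a)$, and $\Phi_G(\gamma(t),a)=0$. This contradicts \eqref{eq:snow}.
\end{proof}

\begin{remark}
For $n_2=0$ the matrices $J_{z,\mu}$ are symmetric. Thus, let $f$ be analytic and strictly convex, and let $\psi$ be any proper closed convex function such that $f+\psi$ has its minimizer in $K$. This minimizer can be located within $\varepsilon$ by minimizing $O(\log\log(1/\varepsilon))$ functions of the form ``convex quadratic plus $\psi$''. The constant does not depend on $\psi$, and the Hessian of $f$ may vanish to any order.
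\end{remark}

\subsection{Under a cubic nonlinearity without symmetry}
For $x=(s,t)\in\R^2$, consider
$$
F_0(x):=(s^3/3,\ t+s^2),\qquad F_m(x):=F_0(x)+\|x\|^{2m}x,\quad m=1,2,\ldots.
$$

\begin{theorem}\label{th:cubic}
All these maps are strictly monotone. Let $K$ be a closed ball of positive radius centered at the origin.
\begin{enumerate}
\item[(a)] $N_{F_m}(K,\varepsilon)$ is $\Theta(\log\log(1/\varepsilon))$ for $m=1$, and it is $\Theta(\log(1/\varepsilon))$ for $m=0$ and for all $m\ge2$.
\item[(b)] There is $\theta>0$ with the following property. Consider any linearization method for $F_0$ that proposes a point $x_k$ after its $k$-th subproblem. Then there are a maximal monotone $T$, with solution $x^*\in\B$, and a run of the method on $T$, such that $\|x_k-x^*\|\ge\theta^{2k}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\langle F_0'(x)h,h\rangle=(sh_1+h_2)^2$. Integration along a segment gives
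$$
\Phi_{F_0}\big((s,t),(s',t')\big)=\Big(t+\frac{s^2}2-t'-\frac{s'^2}2\Big)^2+\frac{(s-s')^4}{12}.
$$
So $F_0$ is strictly monotone, and hence so is every $F_m$.

(a) Let $\gamma(\tau):=(\tau,-\tau^2/2)$ for $0\le\tau\le r$. For every $m$ we have $\rho_{F_m}(\gamma(0),\gamma(r))\ge r^2/\sqrt{12}$. Along finer and finer partitions of this arc, the sum in \eqref{eq:polygon} tends to $\int_0^r\langle F_m'(\gamma)\gamma',\gamma'\rangle^{1/2}d\tau$. This integral is $0$ for $m=0$ and $O(r^{m+1})$ for $m\ge1$. Hence, for $m\ne1$, $F_m$ is not metric on any neighborhood of the origin.

The form $\langle F_1'(x)h,h\rangle$ is comparable to $h_2^2+\|x\|^2\|h\|^2$, and so is the Hessian form of $t^2+\|x\|^4$. By Theorem~\ref{th:saddle} and Remark~\ref{re:sym}, $F_1$ is metric on compact sets. Now apply Theorem~\ref{th:main}.

(b) The map $(s,t)\mapsto(2^{-1/4}s,2^{-1/2}t)$ is a similarity of $F_0$ with $\chi=1/2$, so $0$ is a center. The maps $g_\tau(s,t):=(s+\tau,\ t-s\tau-\tau^2/2)$ form a group of isometries, and the orbit of $0$ has initial velocity $(1,0)$. Thus $F_0$ is twisted. Apply Lemma~\ref{le:game}, taking for $\Pi_{2k-1}$ the plane of the $k$-th subproblem and $\Pi_{2k}:=\{x_k\}\times\R^2$. The compact sets $\mathcal D_k\cap\Gamma_{F_0}$ are nonempty and nested, so they have a common point $q^*=(x^*,-F_0(x^*))$. The set $\{q^*,p_1,p_2,\ldots\}$ is monotone, and we let $T$ be a maximal monotone extension of it. All answers are valid for $T$, the solution is $x^*$, and $\|x_k-x^*\|=\operatorname{dist}(q^*,\Pi_{2k})\ge\theta^{2k}$.
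\end{proof}

\begin{remark}
The maps $F_1$ and $F_2$ have the same Taylor polynomial of order two at the origin, and both have a positive definite $\widehat{F'}$ at every other point. Yet they belong to different classes. So the class is determined neither by the set where $\widehat{F'}$ is singular nor by its rank there.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABB} S. Acharyya, A. Banerjee and D. Boley. Bregman divergences and triangle inequality. In {\it Proceedings of the SIAM International Conference on Data Mining}, 2013.
\bibitem{BNW} J. Bruna, A. Nagel and S. Wainger. Convex hypersurfaces and Fourier transforms. {\it Ann. of Math.}, 127:333--365, 1988.
\bibitem{Caffarelli} L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. {\it Ann. of Math.}, 131:135--150, 1990.
\bibitem{DoikovNesterov} N. Doikov and Yu. Nesterov. Local convergence of tensor methods. {\it Math. Program.}, 193:315--336, 2022.
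\bibitem{vdD} L. van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. {\it Bull. Amer. Math. Soc.}, 15:189--193, 1986.
\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. {\it Duke Math. J.}, 84:497--540, 1996.
\bibitem{Griewank} A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. {\it SIAM Rev.}, 27:537--563, 1985.
\bibitem{JiangYoon} R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
\bibitem{Josephy} N. H. Josephy. Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin--Madison, 1979.
\bibitem{Kirszbraun} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. {\it Fund. Math.}, 22:77--108, 1934.
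\bibitem{LeeWright} C.-P. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.
\bibitem{LewisMurray} J. L. Lewis and M. A. M. Murray. The method of layer potentials for the heat equation in time-varying domains. {\it Mem. Amer. Math. Soc.}, 114(545), 1995.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. {\it Duke Math. J.}, 29:341--346, 1962.
\bibitem{MYZZ} B. S. Mordukhovich, X. Yuan, S. Zeng and J. Zhang. A globally convergent proximal Newton-type method in nonsmooth convex optimization. {\it Math. Program.}, 198:899--936, 2023.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Renegar} J. Renegar. On the worst-case arithmetic complexity of approximating zeros of systems of polynomials. {\it SIAM J. Comput.}, 18:350--370, 1989.
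\bibitem{Schroder} E. Schr\"oder. Ueber unendlich viele Algorithmen zur Aufl\"osung der Gleichungen. {\it Math. Ann.}, 2:317--365, 1870.
\bibitem{Silva} G. N. Silva. Local convergence of Newton's method for solving generalized equations with monotone operator. arXiv:1603.05280, 2016.
\bibitem{Uko} L. U. Uko. Generalized equations and the generalized Newton method. {\it Math. Program.}, 73:251--268, 1996.
\bibitem{Wang} J. Wang. Convergence ball of Newton's method for generalized equation and uniqueness of the solution. {\it J. Nonlinear Convex Anal.}, 16:1847--1859, 2015.
\end{thebibliography}

\end{document}
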